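# UNKNOWN LIPSCHITZ PIECES HAVE AN ALMOST ADDITIVE COST IN MULTIVALUED MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities whose cost operator is monotone on $\mathbb R^n$ and consists of $m$ unknown $L$-Lipschitz pieces, between which it may jump. An evaluation returns one arbitrary element of the image of a point. On a compact convex set of diameter $R$, where the operator is bounded by $M$, a cutting plane method reaches dual gap $\epsilon$ after $m^{o(1)}(m+LR^2/\epsilon)+O(m\ln(1+MR/\epsilon))$ evaluations, whatever the dimension. If the operator is also strongly monotone with modulus $\beta$, a restarted version converges linearly, and the coefficient of $\ln(1/\epsilon)$ is $m^{o(1)}(m+L/\beta)$. For small $\epsilon$ and large enough $M$, no deterministic method has dimension-free bounds that are better by more than a factor $m^{o(1)}$. The proofs rest on a new inequality for the jumps of a monotone operator.

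*Mathematics Subject Classification.* 65K15, 47H05, 90C60.

*Key words and phrases.* Multivalued variational inequalities, piecewise Lipschitz operator, inscribed ellipsoid, oracle complexity, linear convergence.

## 1. Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to2^{\mathbb R^n}$ be a monotone operator with nonempty values. The problem studied here is

$$\text{find } x^*\in K \text{ and } w^*\in F(x^*) \text{ with } \langle w^*,x-x^*\rangle\ge0\quad\forall x\in K.\qquad \mathrm{VIP}(K,F)$$

The set $K$ is known, while $F$ is available only through *evaluations*. An evaluation at $x$ returns one element of $F(x)$, over whose choice we have no control. For compact $K$, the accuracy of $x\in K$ is measured by the dual gap

$$\mathrm{Gap}(x):=\sup\{\langle w,x-y\rangle:\ y\in K,\ w\in F(y)\}.$$

If $K$ has diameter $R$ and $F$ is $L$-Lipschitz, then $O(LR^2/\epsilon)$ evaluations give accuracy $\epsilon$ [14]. If $F$ is only bounded by $M$, the classical bounds are $O(M^2R^2/\epsilon^2)$ and $O(n\ln(MR/\epsilon))$ (see e.g. [14, 15]).

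For strongly monotone multivalued operators, linear convergence was obtained in [1] under a Lipschitz condition in the Hausdorff distance. That condition forces $F$ to be singlevalued in the interior of its domain [8]. Anh, Muu and Strodiot [2] removed it. Their projection method accepts any element of $F(x)$ and needs no Lipschitz constant, but it uses vanishing stepsizes and has no linear rate. This raises the question of how much discontinuities really cost when their location is unknown.

In this paper we answer the question, up to a factor $m^{o(1)}$, for operators that are monotone on all of $\mathbb R^n$ and consist of $m$ Lipschitz pieces (Definition 2.1). The factor is an explicit number $\Gamma\le\exp(c\sqrt{\ln m\,\ln\ln m})$, where $m\ge3$ and $c$ is an absolute constant. The main results are the following.

(i) For compact $K$, a point with $\mathrm{Gap}(x)\le\epsilon$ is found with
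$$O\big(\Gamma\,(m+LR^2/\epsilon)+m\ln(1+MR/\epsilon)\big)$$
evaluations.

(ii) Let $F$ also be strongly monotone on $K$ with known modulus $\beta$. Let the solution lie within distance $R>\epsilon$ of the starting point, and let $M$ bound $F$ at the feasible points within that distance. Then a point within distance $\epsilon$ of the solution is found with
$$O\big(\Gamma\,(m+L/\beta)\lceil\log_2(R/\epsilon)\rceil+m\ln(1+M/(\beta\epsilon))\big)$$
evaluations.

(iii) Neither result requires knowledge of the pieces or of $m$, $L$, $M$. In the parameter ranges of Theorem 5.1, both are optimal up to a factor $m^{o(1)}$ among dimension-free bounds for deterministic methods.

These bounds count evaluations only. Each iteration solves a convex program with a matrix variable, and the absolute constants are large.

The closest earlier results concern the minimization of piecewise smooth convex functions, and they use function values. Local linear or nearly linear rates were proved in [5, 7]. Under quadratic growth with condition number $\kappa$, Zhang and Sra [21] obtained the global bound $O(m^2\kappa\ln(1/\epsilon))$, and Lin and Zhang [10] improved it to $O(m\sqrt\kappa\ln(1/\epsilon))$. Both analyses wait until two iterates fall in the same piece, so a power of $m$ multiplies the smooth rate. In (i) and (ii), $m$ is almost only added to it. For functions that satisfy both sets of hypotheses, the bound of [10] is better for small $m$, whereas for $m=\kappa$ the coefficient $\kappa^{3/2}$ becomes $\kappa^{1+o(1)}$. We know of no published bound for variational inequalities that exploits unknown pieces.

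Our algorithm is a regularized form of the method of inscribed ellipsoids [19], with the stopping test of [15]. Regularized or dimension-adaptive cutting plane methods appear in [6, 9, 18, 22]. In particular, [22] bounds the cost of the cuts at a comparison point by a regularized determinant, as we do. The new ingredient is Theorem 2.1. It says that jumps located far from each other lie near one subspace of dimension $3m$, unless the monotonicity inequality between their locations holds with much room to spare. Either case limits the number of cuts.

Section 2 proves the inequality on jumps, and Section 3 presents and analyzes the method. Section 4 treats strongly monotone problems, including those arising in the proximal point method. Section 5 contains the lower bounds.

## 2. The jumps of a monotone operator

We begin with the class of operators.

**Definition 2.1.** The operator $F$ is *$(m,L)$-piecewise Lipschitz* if there are closed sets $X_1,\dots,X_m$ covering $\mathbb R^n$ and $L$-Lipschitz maps $F_i:X_i\to\mathbb R^n$ such that
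$$F(x)=\mathrm{conv}\{F_i(x):\ i \text{ with } x\in X_i\}\qquad\forall x\in\mathbb R^n.$$

*Throughout Sections 2–4, $F$ is monotone on $\mathbb R^n$ and $(m,L)$-piecewise Lipschitz, with $m\ge3$ and $L>0$.* Pieces may be repeated, and the sets $X_i$ may have any shape. One example is the sum of a monotone Lipschitz map and $\partial\max_{i\le m}f_i$, where the $f_i$ are convex with Lipschitz gradients.

Such an operator is maximal monotone. Indeed, let $(x,v)$ be monotonically related to its graph and let $e\in\mathbb R^n$. Some $X_i$ contains $x+te$ for arbitrarily small $t>0$. Hence $x\in X_i$ and $\langle F_i(x),e\rangle\ge\langle v,e\rangle$. By separation, $v\in F(x)$.

By Kirszbraun's theorem, we extend each $F_i$ to an $L$-Lipschitz map on $\mathbb R^n$. Let $V_y:=\mathrm{span}\{F_1(y),\dots,F_m(y)\}$, and let $Q_y$ be the orthogonal projector onto $V_y^\perp$. Then
$$\|Q_yv\|\le L\|x-y\|\qquad\forall x,y\in\mathbb R^n,\ v\in F(x).\tag{2.1}$$

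For $z=(x,v)$ put $q(z):=\langle x,v\rangle$. Monotonicity means that $q(z-z')\ge0$ for all $z,z'\in\mathrm{gph}\,F$. Consider a list of $N$ pairs of points $z_j^\pm=(x_j^\pm,v_j^\pm)$ of the graph. Write $\Delta x_j:=x_j^+-x_j^-$ and $\Delta v_j:=v_j^+-v_j^-$, and set
$$r^2:=\frac1N\sum_j\|\Delta x_j\|^2,\qquad G:=\frac1{N^2}\sum_{j\ne j'}\ \sum_{a,b\in\{+,-\}}q(z_j^a-z_{j'}^b).$$
If $N'$ of the pairs are drawn at random without replacement, the corresponding quantity $G'$ of the sublist satisfies
$$\mathbb E\,G'\le G,\tag{2.2}$$
because $(N'-1)/N'\le(N-1)/N$.

**Theorem 2.1.** *Let $N=k^h$ with integers $k\ge2$, $h\ge0$. For every list of $N$ pairs in $\mathrm{gph}\,F$ there is a subspace $V$ with $\dim V\le3m$ such that*
$$\frac1N\sum_j\mathrm{dist}(\Delta v_j,V)\le\gamma\sqrt{LG+L^2r^2},\qquad\gamma:=5\sqrt k\,\big(60\sqrt{\ln m}\big)^h.$$

The distances between different pairs do not appear in this bound. The idea is to bring the jumps to one place by averaging. Averaging $k$ orthogonal jumps shrinks them by the factor $\sqrt k$. Since there are only $m$ pieces, however, some pieces active near the average must differ by almost the original amount, and the step can be repeated.

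Three lemmas are needed. Dividing $F$ by $L$, we assume $L=1$ for the rest of this section, and we put $\ell:=2\sqrt{\ln m}>2$. For a finitely supported probability measure $\nu$ on $\mathrm{gph}\,F$ with mean $\bar z$, let
$$S(\nu):=\frac12\iint q(z-z')\,d\nu\,d\nu=\int q(z-\bar z)\,d\nu\ \ge0.$$
As $q$ is a quadratic form, every $\zeta\in\mathbb R^{2n}$ satisfies
$$\int q(\zeta-z)\,d\nu(z)=q(\zeta-\bar z)+S(\nu).\tag{2.3}$$

The first lemma combines the transportation formula and the Brøndsted–Rockafellar property for enlargements [3].

**Lemma 2.1.** *There is $\delta\in\mathbb R^n$ such that $\zeta:=\bar z+(\delta,-\delta)\in\mathrm{gph}\,F$ and*
$$\|\delta\|^2+\int q(\zeta-z)\,d\nu(z)=S(\nu).$$
*In particular, $\|\delta\|^2\le S(\nu)$.*

*Proof.* By Minty's theorem [11], $I+F$ is onto, which gives $\delta$. Now apply (2.3). □

The second lemma is a form of the classical Gaussian estimate for polytopes with few vertices (cf. [4]).

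**Lemma 2.2.** *Let $d_1,\dots,d_k\in\mathbb R^n$, and let $U\subset\mathbb R^n$ contain fewer than $m^2$ nonzero vectors. There is $g\in\mathrm{span}\{d_j\}$ with*
$$\|g\|\le\sqrt k,\qquad\langle g,u\rangle\le\ell\|u\|\quad\forall u\in U,\qquad\sum_j|\langle g,d_j\rangle|\ge\frac13\sum_j\|d_j\|.$$

*Proof.* We may assume that some $d_j\neq0$. Let $g$ be a standard Gaussian vector in the span, and put
$$p(g):=\frac{\|g\|}{\sqrt k}+\frac1\ell\max\Big\{0,\ \max_{0\ne u\in U}\frac{\langle g,u\rangle}{\|u\|}\Big\}.$$
The expected maximum of $m^2$ centered Gaussian variables of variance at most one is at most $\sqrt{2\ln m^2}=\ell$. So $\mathbb E\,p(g)\le2$. Since $\mathbb E|\langle g,d_j\rangle|=\sqrt{2/\pi}\,\|d_j\|$ and $\sqrt{2/\pi}>2/3$, some $g$ satisfies $\sum|\langle g,d_j\rangle|>\frac13p(g)\sum\|d_j\|$. Rescale it so that $p(g)=1$. □

**Lemma 2.3.** *Given a list of $k^h$ pairs in $\mathrm{gph}\,F$, let $\nu$ be the uniform distribution on its $2k^h$ members, with mean $\bar z=(\bar x,\bar v)$. For $y\in\mathbb R^n$ put*
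$$J:=k^{-h}\sum_j\|Q_y\Delta v_j\|,\qquad D:=S(\nu)+r^2+\|\bar x-y\|^2.$$
*Then $J\le\gamma_h\sqrt D$, where $\gamma_h:=3\sqrt k\,(30\ell)^h$.*

*Proof.* For $h=0$, (2.1) gives $J\le2\|\bar x-y\|+r\le3\sqrt D$. Let $h\ge1$, and write $Q=Q_y$, $S=S(\nu)$, $d_j=Q\Delta v_j$. We shall replace the list by a random list that is $k$ times shorter.

*Construction.* Note that $G\le8S$. By (2.2), the pairs can be partitioned into blocks $B$ of size $k$ whose quantities $G_B$ have average at most $8S$. Below, "av" denotes the average over the blocks, and also over both signs when $\pm$ is present. For each block put
$$y_B:=\frac{\bar x}2+\frac1{4k}\sum_{j\in B}(x_j^++x_j^-).$$
Apply Lemma 2.2 to the $d_j$, $j\in B$, and to the vectors $Q(F_i(y_B)-F_{i'}(y_B))$. This gives a vector $g_B=Qg_B$. Choose signs $\sigma_j$ with $\sigma_j\langle g_B,d_j\rangle\ge0$. Let $\mu_B^\pm$ be uniform on the points $z_j^{\pm\sigma_j}$, $j\in B$, and put $\nu_B^\pm:=(\mu_B^\pm+\nu)/2$.

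Lemma 2.1, applied to $\nu_B^\pm$, gives vectors $\delta_B^\pm$ and points $\zeta_B^\pm=(\xi_B^\pm,w_B^\pm)$ of the graph. They satisfy
$$\xi_B^\pm=y_B\pm\frac1{4k}\sum_{j\in B}\sigma_j\Delta x_j+\delta_B^\pm,\qquad w_B^+-w_B^-=\frac1{2k}\sum_{j\in B}\sigma_j\Delta v_j-\delta_B^++\delta_B^-.\tag{2.4}$$
By Definition 2.1, $w_B^\pm$ is the expectation of a random vector $\hat w_B^\pm$ of the form $F_i(\xi_B^\pm)$ with $\xi_B^\pm\in X_i$. The points $(\xi_B^\pm,\hat w_B^\pm)$ form a random list of $k^{h-1}$ pairs in the graph. We mark its quantities by primes.

*Estimate of $D'$.* We have
$$4S(\nu_B^\pm)=S(\mu_B^\pm)+S+\iint q(z-z')\,d\mu_B^\pm\,d\nu.$$
Since $S(\mu_B^+)+S(\mu_B^-)\le G_B/2$ and $\mathrm{av}\,\mu_B^\pm=\nu$, it follows that $\mathrm{av}\,S(\nu_B^\pm)\le5S/4$. In Lemma 2.1 drop the nonnegative integral over $\mu_B^\pm$, and use (2.3). This yields
$$\mathrm{av}\,\|\delta_B^\pm\|^2\le\tfrac54S,\qquad\mathrm{av}\big[q(\zeta_B^\pm-\bar z)+2\|\delta_B^\pm\|^2\big]\le\tfrac32S.\tag{2.5}$$

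The mean of the $\zeta_B^\pm$ is $\bar z+(\bar\delta,-\bar\delta)$, where $\bar\delta=\mathrm{av}\,\delta_B^\pm$. The quantity $S'$ is linear in the vectors $\hat w_B^\pm$. Hence, by (2.3) and (2.5),
$$\mathbb E\,S'=\mathrm{av}\,q(\zeta_B^\pm-\bar z)+\|\bar\delta\|^2\le\tfrac32S.$$
Put $e_B:=\frac1{2k}\sum_{j\in B}\|\Delta x_j\|+\|\delta_B^+\|+\|\delta_B^-\|$. By (2.4) and (2.5),
$$\|\xi_B^+-y_B\|+\|\xi_B^--y_B\|\le e_B,\qquad\mathrm{av}\,e_B^2\le\big(r/2+\sqrt{5S}\big)^2\le6D.$$
Thus $r'^2\le6D$. Also $\|\bar x'-y\|^2\le2\|\bar x-y\|^2+\frac52S$. Altogether, $\mathbb E\,D'\le10D$.

*Estimate of $J$.* The new jump $d'_B:=Q(\hat w_B^+-\hat w_B^-)$ is within distance $e_B$ of one of the vectors $Q(F_i(y_B)-F_{i'}(y_B))$. Therefore
$$\langle g_B,d'_B\rangle\le\ell\|d'_B\|+(\ell+\sqrt k)e_B.$$
On the other hand, (2.4) and the choice of signs give
$$\mathbb E\langle g_B,d'_B\rangle=\langle g_B,w_B^+-w_B^-\rangle\ge\frac1{6k}\sum_{j\in B}\|d_j\|-\sqrt k\,e_B.$$
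Averaging over the blocks, we get $J\le6\ell\,\mathbb E J'+15(\ell+2\sqrt k)\sqrt D$. By induction and Jensen's inequality, $\mathbb EJ'\le\gamma_{h-1}\sqrt{10D}$. Hence
$$J\le(19\ell\gamma_{h-1}+15\ell+30\sqrt k)\sqrt D\le30\ell\gamma_{h-1}\sqrt D.\qquad\square$$

*Proof of the theorem.* Unlike $G$, the quantity $S(\nu)$ contains the terms $\eta_j:=q(z_j^+-z_j^-)\ge0$. We show that all but $2m$ of them have a small sum. Put $\rho^2:=G+r^2$ and $Q:=Q_{\bar x}$.

For any signs $\sigma_j$, the uniform distribution on the points $z_j^{\sigma_j}$ has $S\le G/2$. Its mean $(\bar x_\sigma,\bar v_\sigma)$ satisfies $\|\bar x_\sigma-\bar x\|\le r/2$. By Lemma 2.1 and (2.1), $\|Q\bar v_\sigma\|\le r/2+\sqrt{2G}$. Comparing $\sigma$ with $-\sigma$ gives $\|\sum_j\sigma_jQ\Delta v_j\|\le3N\rho$. Averaging the square over all signs, we obtain
$$\sum_j\|Q\Delta v_j\|^2\le9N^2\rho^2.\tag{2.6}$$

Consider the $N\times N$ matrix with entries
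$$E_{jj'}:=\langle\Delta v_j,\Delta x_{j'}\rangle+\langle\Delta v_{j'},\Delta x_j\rangle=-\sum_{a,b=\pm1}ab\;q(z_j^a-z_{j'}^b).$$
Its diagonal entries are $2\eta_j$, and the absolute values of the other entries sum to at most $N^2G$. Split $\Delta v_j=(I-Q)\Delta v_j+Q\Delta v_j$. The first parts contribute a matrix of rank at most $2m$. By (2.6), the second parts contribute a matrix of nuclear norm at most $2\cdot3N\rho\cdot\sqrt N\,r\le6N^2\rho^2$.

So $\mathrm{diag}(2\eta_j)$ is within nuclear distance $7N^2\rho^2$ of a matrix of rank at most $2m$. The nuclear distance to the set of such matrices is the sum of the singular values after the $2m$ largest [12]. Hence the $\eta_j$ other than the $2m$ largest sum to at most $\frac72N^2\rho^2$.

For these at most $2m$ exceptional indices, replace $z_j^-$ by $z_j^+$. The new list has $S(\nu)\le G/2+7\rho^2/8$. Let $y$ be the mean of its first components, so that $D\le2\rho^2$. Lemma 2.3 now gives the assertion, with $V$ spanned by $V_y$ and the exceptional vectors $\Delta v_j$. □

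## 3. An inscribed ellipsoid method

In this section $K$ is compact with diameter at most $R$, and $\|v\|\le M$ for all $v\in F(x)$, $x\in K$. An evaluation $v^t\in F(x^t)$ defines the *cut*
$$a_t(y):=\langle v^t,x^t-y\rangle.$$
For a symmetric matrix $A\succ0$, the ellipsoid $\{x+sAe:\|e\|\le1\}$ lies in the halfspace $\{a_t\ge0\}$ if and only if $s\|Av^t\|\le a_t(x)$. Given $u\in\mathbb R^n$ and $s>0$, define
$$\Phi(x,A):=\frac{\|x-u\|^2}{2s^2}+\psi(A),\qquad\psi(A):=\frac{\|A\|_F^2-n}2-\ln\det A,$$
where $\|\cdot\|_F$ is the Frobenius norm. Note that $\psi\ge0$, and that $\psi(A)\le-\ln\det A$ when $A\preceq I$.

**ALGORITHM 3.1**

Step 0. Choose $\epsilon>0$, $s>0$ and $u\in K$. Set $t:=0$.

Step 1. Find the solution $(x^t,A_t)$ of the convex program
$$\min\{\Phi(x,A):\ x\in K,\ A\succ0,\ s\|Av^j\|\le a_j(x)\ \ \forall j<t\}.\tag{$P_t$}$$
Take any $v^t\in F(x^t)$.

Step 2. If $\max_{y\in K}\min_{j\le t}a_j(y)\le\epsilon$, find weights $\lambda_j\ge0$ with $\sum\lambda_j=1$ and $\max_{y\in K}\sum\lambda_ja_j(y)\le\epsilon$. Terminate with $\bar x:=\sum\lambda_jx^j$.

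Otherwise, increase $t$ by one and return to Step 1.

**Remark 3.1.** (i) The weights exist by the minimax theorem. For $y\in K$ and $w\in F(y)$, monotonicity gives $\langle w,\bar x-y\rangle\le\sum\lambda_ja_j(y)$. So the output satisfies $\mathrm{Gap}(\bar x)\le\epsilon$.

(ii) If the algorithm does not terminate in Step 2, then all $v^j\ne0$ and the next program is feasible. Its solution exists and is unique, since $\Phi$ is strictly convex with compact level sets.

We now fix the constants
$$\Lambda:=\log_2(16m),\qquad h:=\Big\lceil\sqrt{\ln m/\ln\ln m}\,\Big\rceil,\qquad k:=\big\lceil(600m\Lambda)^{1/h}\big\rceil,\qquad N:=k^h,$$
and, with $\gamma$ from Theorem 2.1,
$$\Gamma:=(10^5\gamma\Lambda)^2+N\Lambda^2/m.$$
Then $600m\Lambda\le N\le2^h\,600m\Lambda$, and $\ln\Gamma=O(\sqrt{\ln m\ln\ln m})$.

**Theorem 3.1.** *If $s\le R$ and $\Gamma Ls^2\le\epsilon$, then Algorithm 3.1 terminates after at most*
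$$1+50R^2/s^2+100\,\Gamma m+100\,m\ln(1+4MR/\epsilon)$$
*evaluations. For $s^2=\min\{R^2,\epsilon/(\Gamma L)\}$, this is at most*
$$101\,\Gamma\,(m+LR^2/\epsilon)+100\,m\ln(1+4MR/\epsilon).$$

The proof uses three lemmas. The first is an analogue of the volume reduction in [19].

**Lemma 3.1.** *Let $(x,A)$ minimize $\Phi$, with $x$ in a closed convex set, under finitely many constraints of the form $\langle v_j,x\rangle+s\|Av_j\|\le c_j$, $v_j\ne0$. Let $(x',A')$ be feasible, and put $\delta:=\Phi(x',A')-\Phi(x,A)$. Then $A\preceq I$ and $\|x'-x\|^2\le2s^2\delta$. If moreover $\langle v,x'-x\rangle+s\|A'v\|\le0$ for some $v\ne0$, then $\delta\ge1/50$.*

*Proof.* Write $x'=x+sAp$ and $A'^2=AY^2A$ with $Y\succ0$. In the variables $(p,Y)$ the program is again convex, and it is solved by $(0,I)$. Up to a constant, its objective is
$$\frac{\|x-u+sAp\|^2}{2s^2}+\frac12\|AY\|_F^2-\ln\det Y.$$
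The constraints active at $(0,I)$ read $\langle e_j,p\rangle+\|Ye_j\|\le1$, where $e_j:=Av_j/\|Av_j\|$. The point $(0,I/2)$ satisfies Slater's condition. So there are multipliers $\mu_j\ge0$ with
$$A^2+\sum\mu_je_je_j^T=I,\qquad\langle x-u,Ap\rangle/s+\sum\mu_j\langle e_j,p\rangle\ge0.\tag{3.1}$$
Put $\eta_j:=1-\langle e_j,p\rangle-\langle e_j,Ye_j\rangle\ge0$. Using (3.1) and $\frac12\|AY\|_F^2-\frac12\|A\|_F^2\ge\mathrm{tr}\,A^2(Y-I)$, we obtain
$$\delta\ge\tfrac12\|Ap\|^2+\big[\mathrm{tr}(Y-I)-\ln\det Y\big]+\sum\mu_j\eta_j.\tag{3.2}$$
All three terms are nonnegative, and the first two assertions follow.

Suppose that the additional inequality holds and $\delta<1/50$. By (3.2), the eigenvalues of $Y$ are less than 2. Since $\lambda-1-\ln\lambda\ge(\lambda-1)^2/4$ on $(0,2]$, we get $\|Y-I\|_F\le2\sqrt\delta$. From $\langle e_j,p\rangle=\langle e_j,(I-Y)e_j\rangle-\eta_j$, (3.1) and the Cauchy–Schwarz inequality,
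$$\|p\|^2=\|Ap\|^2+\sum\mu_j\langle e_j,p\rangle^2\le\|p\|\Big(\|Ap\|+\|I-Y\|_F+\sum\mu_j\eta_j\Big).$$
So $\|p\|\le(\sqrt2+2)\sqrt\delta+\delta$. With $e:=Av/\|Av\|$, the additional inequality gives $\|p\|\ge\|Ye\|\ge1-2\sqrt\delta$. Thus $1\le(\sqrt2+4)\sqrt\delta+\delta$, which is false for $\delta<1/50$. □

Suppose that $(P_0),\dots,(P_T)$ are feasible, with optimal values $\Phi_0,\dots,\Phi_T$, and let $H:=\Phi_T-\Phi_0$. Lemma 3.1 shows that
$$T\le50H,\qquad\sum_j\|x^{t_{j+1}}-x^{t_j}\|^2\le2s^2H\quad\text{whenever }t_1<t_2<\dots<T.\tag{3.3}$$
To bound $H$, we shall construct a feasible ellipsoid of large volume.

**Lemma 3.2.** *Let $w_1,\dots,w_p$ be vectors of norm at most $W$ in a Euclidean space, where $W\ge1$. Let $V$ be a subspace, and put*
$$\mathcal L:=\sum_j\mathrm{dist}\big(w_j,\ V+\{0,w_1,\dots,w_{j-1}\}\big).$$
*Then there is a symmetric operator $0\prec B\preceq I$ with $\|Bw_j\|\le1$ for all $j$ and*
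$$-\ln\det B\le\dim V\cdot\ln(2W)+7\mathcal L.$$

*Proof.* The projections of $0,w_1,\dots,w_p$ onto $V^\perp$ are joined by a tree of length $\mathcal L$. Hence they lie on a path in $V^\perp$ of length at most $2\mathcal L$ that starts at $0$. Mark points $y_0=0,y_1,\dots,y_b$ on this path at steps of arc length $1/4$, so that $b\le8\mathcal L$. Each projection is within $1/4$ of a marked point.

Let $C_i:=I+16\sum_{j\le i}y_jy_j^T$. Then $\|C_i^{-1/2}y_j\|\le1/4$ for $j\le i$, and so $\|C_{i-1}^{-1/2}y_i\|\le1/2$. It follows that $\det C_i\le5\det C_{i-1}$. Take $B=C_b^{-1/2}$ on $V^\perp$ and $B=I/(2W)$ on $V$. Both components of each $Bw_j$ have norm at most $1/2$, and $\frac b2\ln5\le7\mathcal L$. □

**Lemma 3.3.** *Let $x^0,\dots,x^{T-1}$ lie in a compact convex set $K$ and satisfy (3.3) for some $H$. Let $v^t\in F(x^t)$. Assume that $\Gamma Ls^2\le\epsilon$, and that some $y^0\in K$ has $a_t(y^0)\ge\epsilon$ for all $t<T$. Let $\hat x\in\mathbb R^n$ and $Q:=Q_{\hat x}$. Then there are $y\in K$ and a symmetric operator $0\prec B\preceq I$ on $V_{\hat x}^\perp$ such that*
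$$a_t(y)\ge\epsilon/2,\qquad s\|BQv^t\|\le a_t(y)/4\qquad\forall t<T,$$
$$-\ln\det B\le H/2+\Gamma m+\|x^0-\hat x\|/s.$$

*Proof.* Put $\theta:=Ls^2/\epsilon\le1/\Gamma$.

*A crude ellipsoid.* By (3.3), $\sum_t\|x^{t+1}-x^t\|\le\sqrt{2Ts^2H}\le10sH$. Apply Lemma 3.2 in $V_{\hat x}^\perp$, with $V=\{0\}$, to the $mT$ vectors $sQF_i(x^t)/(m\epsilon)$, ordered by $t$. Since $QF_i(\hat x)=0$, we have $\mathcal L\le\theta(\|x^0-\hat x\|/s+10H)$. Each $v^t$ is a convex combination of the $F_i(x^t)$. We therefore obtain $B_1$ with
$$s\|B_1Qv^t\|\le m\epsilon\quad\forall t,\qquad-\ln\det B_1\le\|x^0-\hat x\|/s+70\theta H.\tag{3.4}$$

*The center.* Let $y^1$ maximize $\sum_t\ln a_t$ over the points of $K$ where all $a_t$ are positive, and put $\alpha_t:=a_t(y^1)$. The optimality condition is
$$\sum_ta_t(x)/\alpha_t\le T\qquad\forall x\in K.$$
Taking $x=y^0$ gives $\sum_t1/\alpha_t\le T/\epsilon$. Now take $x=x^{t'}$, divide by $\alpha_{t'}$ and sum over $t'$. With $z^t:=(x^t,v^t)$ we have $q(z^t-z^{t'})=a_t(x^{t'})+a_{t'}(x^t)$. Hence
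$$\sum_{t,t'}\frac{q(z^t-z^{t'})}{\alpha_t\alpha_{t'}}\le\frac{2T^2}\epsilon.\tag{3.5}$$
Let $y:=(y^0+y^1)/2$, so that $a_t(y)\ge(\epsilon+\alpha_t)/2$.

*The jumps.* For $i\ge0$ put $b_i:=2^i\epsilon/8$ and
$$I_i:=\{t:\ b_i\le a_t(y)/4<2b_i\}.$$
If $b_i\ge m\epsilon$, then (3.4) already gives the required inequality for $t\in I_i$. At most $\Lambda$ classes remain. Fix a nonempty one, $I_i=\{t_0<\dots<t_p\}$, and consider the $p$ pairs $(z^{t_j},z^{t_{j-1}})$.

Suppose first that $p\ge N$. Each $z^t$ occurs in at most two pairs, and $\alpha_t\le16b_i$ on $I_i$. All terms in (3.5) are nonnegative, so this list has
$$G\le2048\,b_i^2T^2/(\epsilon p^2).$$
By (2.2), we can select $\lfloor p/N\rfloor$ disjoint groups of $N$ pairs whose quantities $G$ obey the same bound on average. Apply Theorem 2.1 to each group.

Let $U_i$ be spanned by the resulting subspaces, by $v^{t_0}$, and by the differences $v^{t_j}-v^{t_{j-1}}$ of the fewer than $N$ unselected pairs. If $p<N$, all pairs are unselected. In either case $\dim U_i\le3mp/N+N$. By the Cauchy–Schwarz inequality and (3.3),
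$$\frac s{b_i}\sum_{j=1}^p\mathrm{dist}(v^{t_j}-v^{t_{j-1}},U_i)\le\frac{s\gamma}{b_i}\Big(46\,b_iT\sqrt{L/\epsilon}+10LsH\Big)\le2400\,\gamma\sqrt\theta\,H.$$

*The final ellipsoid.* Apply Lemma 3.2 to the vectors $w_t:=sB_1Qv^t/b_i$, where $t\in I_i$ and $b_i<m\epsilon$, and to the subspace $V:=B_1Q\sum_iU_i$. By (3.4) we may take $W=8m$, and then $\ln(2W)\le\Lambda$. Since $\|B_1Q\|\le1$, we obtain $B_2$ with $\|B_2w_t\|\le1$ and
$$-\ln\det B_2\le\Big(\frac{3mT}N+N\Lambda\Big)\Lambda+16800\,\gamma\Lambda\sqrt\theta\,H\le\frac H4+\Gamma m+\frac H5.$$
Put $B:=(B_1B_2^2B_1)^{1/2}$. Then $\|Bw\|=\|B_2B_1w\|$ for all $w$, and $\det B=\det B_1\det B_2$. As $70\theta\le1/20$, all the assertions hold. □

*Proof of the theorem.* Suppose that the algorithm has not terminated after $T\ge1$ evaluations. Then $(P_T)$ is feasible, $\Phi_0=0$, and Lemma 3.3 applies with $H=\Phi_T$ and $\hat x=x^0$.

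Let $A$ equal $B$ on $V_{\hat x}^\perp$ and $\min\{1,\epsilon/(4sM)\}\,I$ on $V_{\hat x}$. Then
$$s\|Av^t\|\le\epsilon/4+a_t(y)/4\le a_t(y),$$
so $(y,A)$ is feasible for $(P_T)$. Consequently
$$H\le\frac{R^2}{2s^2}+m\ln(1+4MR/\epsilon)+\frac H2+\Gamma m.$$
The theorem follows from $T\le50H$. □

**Remark 3.2.** The numbers $m$, $L$, $M$ need not be known. Run the algorithm with $s=R/\sqrt\tau$ for $\tau=1,2,4,\dots$, and abandon a run after $100\tau$ evaluations. By Theorem 3.1, a run succeeds once
$$\tau\ge\Gamma LR^2/\epsilon+3\Gamma m+2m\ln(1+4MR/\epsilon).$$
Thus the total number of evaluations has the order stated in the Introduction.

## 4. Application to strongly monotone problems

Now let $K$ be closed and convex, and suppose in addition that $F$ is strongly monotone on $K$ with modulus $\beta>0$. Then $\mathrm{VIP}(K,F)$ has a unique solution $x^*$ (see e.g. [2]). Every cut $a(y)=\langle v,x-y\rangle$ with $x\in K$, $v\in F(x)$ satisfies
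$$a(x^*)\ge\beta\|x-x^*\|^2.\tag{4.1}$$

Restarting Algorithm 3.1 from scratch would incur its logarithmic term at every restart. We avoid this by keeping the old cuts in a relaxed form.

**ALGORITHM 4.1**

*Initialization.* Choose $\tau\ge1$, $u^0\in K$ and $R>0$ with $R\ge\|u^0-x^*\|$. By (4.1), it suffices that $R\ge\|v\|/\beta$ for some $v\in F(u^0)$. Put $K_0:=\{x\in K:\|x-u^0\|\le R\}$ and
$$R_j:=2^{-j}R,\qquad s_j:=R_j/\sqrt\tau,\qquad\epsilon_j:=\beta R_j^2/4,\qquad\rho_j:=\tau\beta R_j^2.$$

*Stage $j$* $(j=0,1,\dots)$.

a) Run Algorithm 3.1 with $K_j,u^j,s_j,\epsilon_j$ in place of $K,u,s,\epsilon$; here $u^j$ need not lie in $K_j$. To each $(P_t)$ add the constraints
$$s_j\|Av\|\le a(x)+\rho_i$$
for all cuts $a$, with vectors $v$, generated at the stages $i<j$. In Step 2 use only the cuts of stage $j$. Call the output $u^{j+1}$.

b) Set
$$K_{j+1}:=\{x\in K_j:\ \|x-u^{j+1}\|\le R_{j+1},\ \ a(x)+\rho_j\ge0\text{ for all cuts } a\text{ of stage }j\}.$$

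**Theorem 4.1.** *For every completed stage $j$ we have $\|u^{j+1}-x^*\|\le R_{j+1}$. Suppose that $\tau\ge4\Gamma(m+L/\beta)$ and that $M$ bounds $F$ on $K_0$. Let $0<\epsilon<R$ and $J:=\lceil\log_2(R/\epsilon)\rceil$. Then the point $u^J$, which satisfies $\|u^J-x^*\|\le\epsilon$, is obtained after at most*
$$300\,\tau J+100\,m\ln\big(1+2M/(\beta\epsilon)\big)$$
*evaluations.*

*Proof.* Assume that $x^*\in K_j$. By (4.1) and convexity,
$$\beta\|u^{j+1}-x^*\|^2\le\sum\lambda_ta_t(x^*)\le\epsilon_j.$$
So $\|u^{j+1}-x^*\|\le R_{j+1}$ and $x^*\in K_{j+1}$. This proves the first assertion.

As long as stage $j$ has not terminated, some $y^0\in K_j$ has $a(y^0)>\epsilon_j$ for all its cuts. At $(y^0+x^*)/2$, these cuts exceed $\epsilon_j/2$, and the old cuts satisfy $a+\rho_i\ge\rho_i/2$. Taking for $A$ a fixed small multiple of $I$, we see that the programs of the stage are feasible with bounded values. By (3.3), each stage is finite.

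Let $Q:=Q_{x^*}$, $P:=I-Q$, and let $\Psi_j$ be the optimal value of the first program of stage $j$. By (2.1), a cut of stage $i\le j$ satisfies
$$s_j\|Qv\|\le2LR_i^2\le\rho_i/4.\tag{4.2}$$
Suppose that stage $j$ uses $T+1$ evaluations and that its last program has value $\Psi_j+H$. We claim that
$$\Psi_j+H\le\Psi_{j+1}+H/2+2\tau.\tag{4.3}$$

Apply Lemma 3.3 on $K_j$, with $\hat x=x^*$, to the first $T$ cuts of the stage. This gives $y$ and $B$. If $T=0$, take $y=x^*$ and $B=I$. Let $(x',A')$ solve the first program of stage $j+1$, and let $C$ be the restriction of $PA'^2P$ to $V_{x^*}$. Put $\omega:=1/(64\tau)$ and
$$x:=\omega x'+\tfrac12y+(\tfrac12-\omega)x^*\in K_j.$$
Let $A$ equal $\frac\omega2C^{1/2}$ on $V_{x^*}$ and $B$ on $V_{x^*}^\perp$.

For a cut of stage $i\le j$, we use $A'\preceq I$, (4.2) and (4.1) to get
$$s_j\|APv\|=\omega s_{j+1}\|A'Pv\|\le\omega\,(a(x')+2\rho_i),\qquad a(x)\ge\omega\,a(x')+a(y)/2.$$
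If $i<j$, then $a(y)\ge-\rho_i$, and hence
$$s_j\|Av\|\le\omega\,a(x')+\rho_i/2\le a(x)+\rho_i.$$
For the first $T$ cuts of stage $j$ we have $2\omega\rho_j=\epsilon_j/8\le a(y)/4$, and hence
$$s_j\|Av\|\le\omega\,a(x')+a(y)/2\le a(x).$$
Thus $(x,A)$ is feasible for the last program of stage $j$.

By eigenvalue interlacing, $-\frac12\ln\det C\le\psi(A')+m/2\le\Psi_{j+1}+m/2$. Therefore
$$\Psi_j+H\le\frac\tau2+\Big(m\ln(128\tau)+\Psi_{j+1}+\frac m2\Big)+\Big(\frac H2+\Gamma m+2\sqrt\tau\Big).$$
Since $m\ln(128\tau)\le m\ln(128m)+\tau/2$ and $\tau\ge4\Gamma m$, this proves (4.3).

By (3.3) and (4.3), stage $j$ uses at most $1+200\tau+100(\Psi_{j+1}-\Psi_j)$ evaluations. So the first $J$ stages use at most $201\tau J+100\Psi_J$.

Finally, let $A$ equal $I$ on $V_{x^*}^\perp$ and $\min\{1,\beta R_J/M\}\,I$ on $V_{x^*}$. By (4.2), $(x^*,A)$ is feasible for the first program of stage $J$. As $R_J>\epsilon/2$, we get $\Psi_J\le\tau/2+m\ln(1+2M/(\beta\epsilon))$, and the bound follows. □

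**Remark 4.1.** (i) The first assertion holds for every $\tau$. If $m$, $L$, $M$ are unknown, try $\tau=1,2,4,\dots$ and abandon a run after $600\tau J$ evaluations. This changes the bound only by an absolute factor.

(ii) A step of the proximal point method [17] for a merely monotone $F$ solves $\mathrm{VIP}(K,F_k)$ with $F_k(x)=c_kF(x)+x-x^k$. This operator is $(m,1+c_kL)$-piecewise Lipschitz and strongly monotone with modulus one. Algorithm 4.1 therefore computes the step with a certified error and at a linear rate. It can serve as the inner method in an implementation of the kind proposed in [2].

## 5. Lower bounds

We consider deterministic methods that know $K$, reach $F$ only through evaluations, and must work in every dimension. The terms containing $L$ below come from the classical tridiagonal construction [13, 16, 20]. We include its short proof.

**Theorem 5.1.** *Let $m\ge3$.*

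a) *Let $M\ge LR$ and $0<\epsilon\le MR/(2m)$. Suppose that a method finds $x\in K$ with $\mathrm{Gap}(x)\le\epsilon$ within $T$ evaluations for all problems of Section 3. Then*
$$T\ge\max\Big\{\frac{LR^2}{32\epsilon}-2,\ \ \frac{m\ln(MR/\epsilon)}{6\ln m}\Big\}.$$

b) *Let $\kappa:=L/\beta\ge4$, $M\ge(2L+\beta\sqrt m)R$ and $0<\epsilon<R/2$. Suppose that a method finds $x$ with $\|x-x^*\|\le\epsilon$ within $T$ evaluations for all problems of Section 4. Then*
$$T\ge\max\Big\{\frac\kappa4\ln\frac R{2\epsilon}-1,\ \ \frac{m\ln(R/\epsilon)}{3\ln m}\Big\}.$$

*Proof.* In a) let $K$ be the ball of radius $R/2$ about zero. In b) let $K=\mathbb R^n$ and $u^0=0$.

*The terms containing $m$.* Let $n=\lfloor m/2\rfloor\ge m/3$ and $f_b(x):=\|x-b\|_\infty$. The operator $\partial f_b$ has the $2n$ constant pieces $\pm e_i$. In a) take $F=M\partial f_b$ with $b\in K$. Then $\mathrm{Gap}(x)\ge M\|x-b\|/\sqrt n$. In b) take $F(x)=\beta x+\beta\sqrt nR\,\partial f_b(x)$ with $\|b\|\le R$. Then $x^*=b$.

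If each evaluation returns the value of a single piece, the method has at most $(2n)^T$ possible outputs. Balls about these outputs, of radius $\sqrt n\,\epsilon/M$ in a) and $\epsilon$ in b), must cover all admissible $b$. Comparing volumes gives
$$(2n)^T\ge\big(MR/(2\sqrt n\,\epsilon)\big)^n\ge(MR/\epsilon)^{n/2}\quad\text{in a)},\qquad(2n)^T\ge(R/\epsilon)^n\quad\text{in b)}.$$

*The terms containing $L$.* Let $p:=2T+2$ and $n:=2p$. In an orthonormal basis $e_1,\dots,e_n$, define the skew-symmetric matrix $Z$ by $(Zx)_i=x_{i-1}-x_{i+1}$, where $x_0=x_{n+1}=0$.

The two operators below map $\mathrm{span}\{e_1,\dots,e_j\}$ into $\mathrm{span}\{e_1,\dots,e_{j+1}\}$. So the basis can be chosen during the run. At the $t$-th evaluation, choose $e_{2t}$ so that the query lies in $\mathrm{span}\{e_1,\dots,e_{2t}\}$, and then choose any $e_{2t+1}$. Treating the output $x$ as one more query, we get $x_i=0$ for $i>p$.

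In a) take $F(x)=\frac L2Zx+be_1$ with $b=LR/(8\sqrt{T+2})$. The odd coordinates of $F(x)$ sum to $b$, and the even ones sum to $Lx_1/2$. Each sum has at most $T+2$ nonzero terms. Hence $\|F(x)\|\ge b/\sqrt{T+2}$ and $b|x_1|\le R\|F(x)\|/4$. It follows that
$$\mathrm{Gap}(x)=bx_1+\frac R2\|F(x)\|\ge\frac{LR^2}{32(T+2)}.$$

In b) put $\omega:=2/\kappa-\sqrt{1+4/\kappa^2}$, so that $e^{-2/\kappa}\le|\omega|<1$. Let $x^*$ have norm $R$ and coordinates proportional to $\omega^i$. Take
$$F(x)=\Big(\beta I+\frac L4\big(Z+|\omega|e_ne_n^T\big)\Big)(x-x^*).$$
This operator is $L$-Lipschitz and strongly monotone with modulus $\beta$. Since $\omega^2-4\omega/\kappa-1=0$, the vector $F(0)$ is a multiple of $e_1$, as required above. Finally, $\|x-x^*\|\ge R|\omega|^p/2\ge Re^{-2p/\kappa}/2$. □

**Remark 5.1.** We do not know whether $\Gamma$ can be replaced by a constant or by a power of $\ln m$. Also, although the algorithms evaluate $F$ only on $K$, Lemma 2.1 may produce points outside $K$. Our proofs therefore do not cover operators that are monotone and piecewise Lipschitz only on $K$.

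## References

[1] P. N. Anh, L. D. Muu, V. H. Nguyen and J. J. Strodiot, Using the Banach contraction principle to implement the proximal point method for multivalued monotone variational inequalities, *J. Optim. Theory Appl.* **124** (2005), 285–306.

[2] P. N. Anh, L. D. Muu and J. J. Strodiot, Generalized projection method for non-Lipschitz multivalued monotone variational inequalities, *Acta Math. Vietnam.* **34** (2009), 67–79.

[3] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, ε-enlargements of maximal monotone operators: theory and applications. In: M. Fukushima and L. Qi (eds.), *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, Dordrecht, 1999, pp. 25–43.

[4] B. Carl and A. Pajor, Gelfand numbers of operators with values in a Hilbert space, *Invent. Math.* **94** (1988), 479–504.

[5] D. Davis and L. Jiang, A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth, arXiv:2205.00064.

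[6] E. Gladin, Dimension-adaptive accuracy certificates for convex optimization, arXiv:2610.11448.

[7] X. Y. Han and A. S. Lewis, Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization, *SIAM J. Optim.* **33** (2023), 36–62.

[8] P. Kenderov, Semi-continuity of set-valued monotone mappings, *Fund. Math.* **88** (1975), 61–69.

[9] Y. T. Lee, A. Sidford and S. C. Wong, A faster cutting plane method and its implications for combinatorial and convex optimization, *Proc. 56th IEEE FOCS*, 2015, pp. 1049–1065.

[10] Z. Lin and Z. Zhang, Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization, arXiv:2601.14680.

[11] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.

[12] L. Mirsky, Symmetric gauge functions and unitarily invariant norms, *Quart. J. Math.* **11** (1960), 50–59.

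[13] A. Nemirovski, Information-based complexity of linear operator equations, *J. Complexity* **8** (1992), 153–175.

[14] A. Nemirovski, Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.* **15** (2004), 229–251.

[15] A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.* **35** (2010), 52–78.

[16] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* **185** (2021), 1–35.

[17] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* **14** (1976), 877–898.

[18] A. Rodomanov and Y. Nesterov, Subgradient ellipsoid method for nonsmooth convex problems, *Math. Program.* **199** (2023), 305–341.

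[19] S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh, The method of inscribed ellipsoids, *Soviet Math. Dokl.* **37** (1988), 226–230.

[20] J. Zhang, M. Hong and S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems, *Math. Program.* **194** (2022), 901–935.

[21] Z. Zhang and S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth regions, arXiv:2507.19465.

[22] Optimal oracle complexity across all dimensions with quadratic work per iteration, preprint, arXiv:2612.37288.
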